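# Finite-Sum Optimization: Tight Long-Horizon Bounds for AdaGrad with Loopless Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaLVR algorithm of Batardière and Kwon runs projected AdaGrad on SAGA or L-SVRG gradient estimates. Consider an average of $n$ convex $L$-smooth functions on $\mathbb R^d$, with a global minimizer in a convex domain of diameter $D$. At its best tuning, the known guarantee has order $\sqrt n\,LD^2/T$ with scalar step-sizes and $(\sqrt{dn}+d)LD^2/T$ with per-coordinate step-sizes. We determine the error of the averaged iterate up to absolute constants, in the worst case over functions and domains. The result covers both estimators, both step-size rules and every value of the hyperparameter, for $d\ge 6$ and horizons $T$ beyond an explicit polynomial threshold. In this regime the two rates improve to $n^{1/3}LD^2/T$ and $((dn)^{1/3}+d)LD^2/T$, with a hyperparameter that does not depend on $L$. Matching lower bounds show that no hyperparameter does better.

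## I. Introduction

We study the minimization of $f=\frac1n\sum_{i=1}^n f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. Variance-reduced methods such as SAGA [2] and L-SVRG [3] converge at rate $1/T$ with $O(1)$ component gradients per iteration on average, but their step-size depends on $L$. AdaGrad [4, 5] computes its step-sizes from the observed gradients instead.

Batardière and Kwon [1] combine the two in AdaLVR, which has no inner loop and one hyperparameter $\eta$. On a domain of diameter $D$, with initial gap at most $\Delta$, they prove that the averaged iterate satisfies
$$
\mathbb E f(\bar x_T)-f(x^\star)\le \frac{2\gamma\sqrt{nL\Delta}+8L\gamma^2}{T},
\qquad \gamma=\alpha\Big(\eta+\frac{D^2}{2\eta}\Big).\tag{1}
$$
Here $\alpha=1$ for scalar step-sizes (Norm) and $\alpha=\sqrt d$ for per-coordinate step-sizes (Diagonal). The bound suggests taking $\eta$ of order $D$. We ask which of its terms reflect the true behavior of the algorithm, and whether this tuning is right.

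**Contributions.** For $d\ge6$ and long horizons, we show that the worst-case error has order $K(\eta)/T$, where
$$
K(\eta)=\frac{D^2}{\eta}\sqrt{nL\Delta}+L\gamma^2 .\tag{2}
$$
The second term of (1) is therefore tight in all its parameters. The first term can be improved: its dependence on $d$ and its growth with $\eta$ are both transient.

This changes the best tuning. When the initial gap is unrestricted, the coefficient of $LD^2/T$ has the following order.

| | Norm | Diagonal |
|---|---|---|
| Bound (1), best $\eta$ | $\sqrt n$ | $\sqrt{dn}+d$ |
| True worst case, $\eta=D$ | $\sqrt n$ | $\sqrt n+d$ |
| True worst case, best $\eta$ | $n^{1/3}$ | $(dn)^{1/3}+d$ |

For the Norm variant, the best $\eta$ has order $Dn^{1/6}$. The case $n=1$ concerns ordinary projected AdaGrad with exact gradients. There, the best worst-case error of the Diagonal variant exceeds that of the Norm variant by a factor of order $d$.

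**Related work.** To our knowledge, (1) is the best previous guarantee for AdaLVR. Our upper bound starts from the AdaGrad inequality of [5] and the variance estimates used in [1]. The idea of discarding early iterates is standard [6]. Upper bounds for AdaGrad on smooth convex functions appear in [7, 8].

Adaptive methods with inner loops achieve gradient complexity $O(n\log(LD^2/\varepsilon)+LD^2/\varepsilon)$ [9, 11]. With acceleration they achieve $O(n\log\log n+\sqrt{nLD^2/\varepsilon})$ [10, 11]. Our lower bound shows that no tuning lets AdaLVR match even the first of these. The general lower bound $\Omega(n+\sqrt{nLD^2/\varepsilon})$ of [12] cannot give this separation.

Lower bounds specific to AdaGrad are known for nonconvex problems [13, 14], and for convex problems with persistent noise [15]. The closest construction to ours is that of Bojovic, Salzo and Pontil [16]. They slow AdaGrad down on composite problems using a gradient that fills the accumulator but is cancelled by the regularizer. We use the same idea with a constraint in place of the regularizer. Their smooth part has a nonzero gradient at the solution, which the assumptions of [1] exclude. All our instances satisfy those assumptions.

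## II. Setting

Let $X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $D$, and let $x^{(1)}\in X$. We work under the two hypotheses of [1].

**Assumption 1 (Convexity and smoothness).** Every $f_i$ is convex on $\mathbb R^d$ and has an $L$-Lipschitz gradient.

**Assumption 2 (Global minimizer).** Some $x^\star\in X$ minimizes $f$ over $\mathbb R^d$.

An *instance* is a choice of $X,x^{(1)},f_1,\dots,f_n$ that satisfies both assumptions and has $f(x^{(1)})-f(x^\star)\le\Delta$. This gap never exceeds $LD^2/2$. We therefore take $0<\Delta\le LD^2$, and the choice $\Delta=LD^2$ imposes no restriction.

The horizon $T$ is a positive even integer. The letters $c,C$ denote positive absolute constants, and $\gtrsim$ and $\asymp$ hide such constants. We write $\mathbb E_t$ for expectation given the draws made before iteration $t$.

## III. The worst-case rate of AdaLVR

**The algorithm.** AdaLVR keeps anchors $\tilde x_1,\dots,\tilde x_n$, initially equal to $x^{(1)}$. At iteration $t$ it draws $i(t)$ uniformly from $\{1,\dots,n\}$ and computes
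$$
g^{(t)}=\nabla f_{i(t)}(x^{(t)})-\nabla f_{i(t)}\big(\tilde x^{(t-1)}_{i(t)}\big)+\frac1n\sum_{i=1}^n\nabla f_i\big(\tilde x_i^{(t-1)}\big).
$$
With SAGA, anchor $i(t)$ then moves to $x^{(t)}$. With L-SVRG, all anchors move to $x^{(t)}$ with probability $1/n$, and otherwise none moves. The next iterate is
$$
x^{(t+1)}\in\operatorname*{arg\,min}_{x\in X}\|x-z^{(t)}\|_{A_t},\qquad z^{(t)}=x^{(t)}-\eta A_t^{-1}g^{(t)},
$$
where $\|x\|_A^2=\langle x,Ax\rangle$ and
$$
A_t=\Big(\sum_{k\le t}\|g^{(k)}\|^2\Big)^{1/2}\ \text{(Norm)},\qquad
A_t=\Big(\sum_{k\le t}\operatorname{diag}\big(g^{(k)}g^{(k)\top}\big)\Big)^{1/2}\ \text{(Diagonal)}.
$$
As in [1], $A_0=0$ and $A_t^{-1}$ is the pseudo-inverse. When $A_t$ is singular there may be several minimizers. We select the one closest to $z^{(t)}$ in Euclidean distance.

**Worst-case error.** We consider the output of [1] and the average over the second half of the run:
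$$
\bar x_T=\frac1T\sum_{t=1}^T x^{(t)},\qquad \hat x_T=\frac2T\sum_{t=T/2+1}^T x^{(t)}.
$$
Let $\bar R_T(\eta)$ and $\hat R_T(\eta)$ be the suprema of their expected optimality gaps over all instances. A statement about $R_T(\eta)$ applies to both. Unless specified otherwise, it also applies to all four variants of AdaLVR.

**Theorem 1 (Upper bound).** *Let $\eta>0$ and $T_0=\lceil\frac32n\log n\rceil$. If $T\ge2T_0$, then*
$$
\hat R_T(\eta)\le\frac{50K(\eta)}T,\qquad
\bar R_T(\eta)\le\frac{100K(\eta)}T+\frac{LD^2T_0^2}{T^2}.
$$

Since $K(\eta)\ge2LD^2$, the second bound is at most $101K(\eta)/T$ once $T\ge T_0^2$.

**Theorem 2 (Lower bound).** *Let $d\ge6$, $\eta>0$ and $T\ge Cn\log(2n)$. Then*
$$
R_T(\eta)\ge c\min\Big\{\Delta,\ \frac1T\Big(\frac{D^2}{\eta}\sqrt{nL\Delta}+\alpha^2L\eta^2+\frac{LD^4}{\eta^2}\Big)\Big\}.\tag{3}
$$
*Moreover, $R_T(\eta)\ge c\min\{\Delta,K(\eta)/T\}$ for the Norm variant. The same holds for the Diagonal variant if $\eta\ge D$, or if*
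$$
T\ge C\max\big\{d^2D^2/\eta^2,\ d^3n^2\log^2(nT)\big\}.\tag{4}
$$

**Corollary 1 (Best tuning).** *Let $d\ge6$, $\Delta=LD^2$ and $T\ge Cd^3n^2\log^2(nT)$. Then*
$$
\inf_{\eta>0}R_T(\eta)\asymp\big((\alpha^2n)^{1/3}+\alpha^2\big)\frac{LD^2}{T},
$$
*and this order is attained at $\eta^\star=D\max\{1,(n/\alpha^4)^{1/6}\}$. If $n\ge\alpha^4$, which always holds for the Norm variant, the statement for $\hat R_T$ requires only $T\ge Cn\log(2n)$.*

Thus the Norm variant with $\eta=Dn^{1/6}$ and output $\hat x_T$ has expected gradient complexity $O(n\log(2n)+n^{1/3}LD^2/\varepsilon)$, without knowledge of $L$. The lower bound allows $\eta$ to depend on all of $n,d,L,D,T$.

## IV. Hard instances

Theorem 2 follows from three constructions. We assume $d\ge6$ throughout this section. The proofs are in Appendix A.

**Filling the accumulator.** We constrain two coordinates to be equal. A gradient component normal to this constraint enlarges $A_t$ without moving the iterate. Stale anchors supply such a component, of size about $\sqrt{L\Delta}$, for about $n$ iterations. The step-size never recovers.

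**Proposition 1.** *For all $T$, $R_T(\eta)\gtrsim\min\{\Delta,\,LD^4/(\eta^2T)\}$. If $T\ge n\ge4$, then also $R_T(\eta)\gtrsim\min\{\Delta,\,D^2\sqrt{nL\Delta}/(\eta T)\}$.*

**Persistent oscillation.** On an interval of length about $\eta/\sqrt T$, the step-size remains unstable for the whole run. We place the minimizer near one end, so averaging does not cancel the oscillation. The difficult case is SAGA, whose correction term can cancel the current gradient. Lemma 4 shows, uniformly in $n$, that these cancellations do not stop the oscillation.

**Proposition 2.** *If $T\ge Cn\log(2n)$, then $R_T(\eta)\gtrsim\min\{\Delta,\,\alpha^2L\eta^2/T\}$.*

**A relay of slow descents.** Running $d$ copies of the first construction in parallel would multiply the diameter by $\sqrt d$. We run the copies one after another instead. A slowly moving coordinate acts as a clock. At a prescribed time it gives a tiny gradient to an unused block of coordinates. The weighted projection then throws that block a distance of order $D$, however small $\eta$ is, and the block returns slowly.

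**Proposition 3.** *Under (4), the Diagonal variant satisfies $R_T(\eta)\gtrsim dLD^4/(\eta^2T)$.*

## V. Conclusion and perspectives

For $d\ge6$ and long horizons, (2) describes the worst case of AdaLVR in every parameter. Tuning improves the dependence on $n$ from $\sqrt n$ to $n^{1/3}$, and no further. It cannot remove the linear dependence of the Diagonal variant on $d$.

The lower bounds concern this algorithm with the two averaged outputs, and we have not optimized their constants. The hard instances depend on $T$ and $\eta$. Their domains are thin boxes or lower-dimensional polytopes, and Proposition 3 uses $A_0=0$. We leave open the worst case on a Euclidean ball, with a positive initial accumulator, and at horizons below our thresholds.

## Appendix A. Proofs

### Proof of Theorem 1

Let $e_t$ and $H_t$ be as in Lemma 1, and set
$$
S_k=\sum_{t\ge k}e_t,\qquad Q_k=\sum_{t\ge k}\mathbb E\|g^{(t)}\|^2 .
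$$
Lemma 1 gives $H_t=e_t+n(H_t-H_{t+1})$, and hence
$$
Q_k\le8LS_k+4LnH_k.\tag{5}
$$
Convexity, unbiasedness, Lemma 2 and Jensen's inequality give
$$
S_1\le\gamma\sqrt{Q_1},\qquad S_k\le\frac{D^2}{2\eta}\sqrt{Q_1}+\gamma\sqrt{Q_k}.\tag{6}
$$
These inequalities also hold when the sums are truncated at any finite time. For $k=1$ they give $Q_1\le8L\gamma\sqrt{Q_1}+4Ln\Delta$. The series therefore converge, and
$$
\sqrt{Q_1}\le8L\gamma+2\sqrt{nL\Delta}.
$$

By Young's inequality and (5),
$$
\gamma\sqrt{Q_k}\le4L\gamma^2+\frac{Q_k}{16L}\le4L\gamma^2+\frac{S_k}2+\frac{nH_k}4 .
$$
Insert this in (6), write $K=K(\eta)$, and use $D^2/\eta\le2\gamma$. We obtain
$$
S_k\le\frac{D^2}{\eta}\sqrt{Q_1}+8L\gamma^2+\frac{nH_k}2\le24K+\frac{nH_k}2 .
$$

Let $V_k=\sum_{t\ge k}H_t$. Summing the recursion for $H_t$ shows that this series converges and that $V_k=S_k+nH_k$. Consequently
$$
V_k-24K\le\tfrac32nH_k=\tfrac32n(V_k-V_{k+1}).
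$$
It follows that $V_{k+1}-24K\le(1-\frac2{3n})(V_k-24K)$, and that $V_1-24K\le\frac32n\Delta$. For every $k\ge T_0$,
$$
S_{k+1}\le V_{k+1}\le24K+\tfrac32n\Delta\, e^{-2k/(3n)}\le25K .
$$
Taking $k=T/2$ and using convexity proves the bound on $\hat R_T$.

Now let $x'$ be the average of the iterates with $T_0<t\le T$. Its expected gap is at most $50K/T$, and $\|\bar x_T-x'\|\le DT_0/T$. Smoothness and the inequality $\|\nabla f(x')\|^2\le2L(f(x')-f(x^\star))$ imply
$$
f(\bar x_T)-f(x^\star)\le2\big(f(x')-f(x^\star)\big)+L\|\bar x_T-x'\|^2 .
$$
This proves the bound on $\bar R_T$. ∎

### Conventions for the lower bounds

Rescaling space and $\eta$ by the same factor rescales the iterates. We may therefore assume $D=4$, so that $\Delta\le16L$.

Each construction uses at most $d-1$ coordinates and has diameter at most $4$. We pad it with coordinates on which no function depends. One of them ranges over an interval that brings the diameter to exactly $4$, and the others are fixed. Every objective below is nonnegative and vanishes at a point of its domain, so Assumption 2 holds.

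Multiplying all $f_i$ by a positive constant leaves the iterates unchanged. A construction with smoothness $\Lambda$, initial gap at most $\Delta_0$ and expected error at least $E$ therefore proves
$$
R_T(\eta)\ge E\min\{L/\Lambda,\ \Delta/\Delta_0\}.\tag{7}
$$

Let $\operatorname{clip}$ denote projection onto $[0,1]$, and let $\psi(x)=\int_0^x\operatorname{clip}(y)\,dy$. This function is convex and $1$-smooth. It vanishes on $(-\infty,0]$ and equals $x-\frac12$ on $[1,\infty)$.

A *tied pair* consists of two coordinates $(a,a')=(s+w,s-w)$, constrained by $w=0$ and $s\in[0,1]$. We write $u_t=g^{(t)}_a+g^{(t)}_{a'}$ and $v_t=g^{(t)}_a-g^{(t)}_{a'}$ for the estimates of $\partial_sf$ and $\partial_wf$. Lemma 3 gives the update of $s$.

### Proof of Proposition 1

*First bound.* Use one tied pair, started at $s=1$. Let every component be $\psi(2s+Bw)$, with $B=8\eta\sqrt T$.

As long as all iterates have $s\ge\frac12$, the gradient is constant and $(u_t,v_t)=(2,B)$. By Lemma 3, the total decrease of $s$ is then at most
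$$
\sum_{t\le T}\frac{2\eta}{B\sqrt t}\le\frac12 .
$$
By induction, $s\ge\frac12$ throughout, and both outputs have error at least $\frac12$. The initial gap is $\frac32$ and the smoothness is at most $2+B^2/2$. Now apply (7) and $\Delta\le16L$.

*Second bound.* Add a coordinate $z\in[0,1]$, and set
$$
\rho=\tfrac14\sqrt{\Delta/L}\le1,\qquad \epsilon=\min\Big\{\rho^2,\frac{\rho\sqrt n}{320\,\eta T}\Big\}.
$$
Start at $(z,s)=(\rho,1)$ and take
$$
f_i=\frac{\sigma_i}2(z+w)^2+\epsilon\,\psi(2s),\qquad \sigma_i=\mathbf 1\{i\le\lceil n/2\rceil\}.
$$
These functions are $4$-smooth, and the initial gap is at most $2\rho^2$.

Let $k=\lfloor n/4\rfloor\ge n/8$. For L-SVRG, let $\mathcal E$ be the event that no refresh occurs in the first $k$ iterations, which has probability at least $\frac34$. For SAGA, let $\mathcal E$ be the sure event.

On $\mathcal E$, at each time $t\le k$, at least $n/4$ anchors with $\sigma_i=1$ still equal $x^{(1)}$. All anchors have $z\ge0$. Hence $v_t\ge\rho/4$ whenever $t\le k$ and $\sigma_{i(t)}=0$. Also $v_1\ge\rho/2$.

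Let $Y_t$ count the times $j\in\{2,\dots,t\}$ with $\sigma_{i(j)}=0$. On $\mathcal E$,
$$
\Big(\sum_{j\le t}v_j^2\Big)^{1/2}\ge\frac\rho4\sqrt{1+Y_{\min(t,k)}} .
$$
The variable $Y_t$ is binomial with $t-1$ trials and success probability $\pi\ge\frac13$. Thus
$$
\mathbb E\frac1{1+Y_t}=\frac{1-(1-\pi)^t}{t\pi}\le\frac3t .
$$
The sum $Z=\sum_{t\le T}(1+Y_{\min(t,k)})^{-1/2}$ therefore satisfies
$$
\mathbb EZ\le\sqrt3\,\big(2\sqrt k+T/\sqrt k\big)\le10T/\sqrt n .
$$

With probability at least $\frac14$, both $\mathcal E$ and $Z\le20T/\sqrt n$ hold. As long as all iterates have $s\ge\frac12$, we have $u_t=2\epsilon$. The total decrease of $s$ is then at most $8\epsilon\eta Z/\rho\le\frac12$. So $s\ge\frac12$ throughout on this event, and the expected error is at least $\epsilon/8$. By (7), $R_T(\eta)\ge L\epsilon/32$. ∎

### Proof of Proposition 2

Let $\kappa,\beta$ be the constants of Lemma 4, and put $\theta=\beta/2$. Define
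$$
\varphi(y)=\frac{(y-\theta)^2}{2\theta}\ \ (y\le\theta),\qquad
\varphi(y)=\frac{(y-\theta)^2}{2(1-\theta)}\ \ (y\ge\theta).
$$
Then $\varphi'(0)=-1$, $\varphi'(1)=1$, and the slopes of $\varphi'$ lie in $[1,1/\theta]$.

Let $k=1$ for Norm and $k=d-1$ for Diagonal. Start at $0$, and take
$$
r=\min\Big\{\frac{\kappa\eta}{3\sqrt T},\frac1{\sqrt k}\Big\},\qquad X=[0,r]^k,\qquad f_i(x)=r\sum_{j=1}^k\varphi(x_j/r).
$$
All coordinates of $x^{(t)}$ share a value $ry_t$. All coordinates of $g^{(t)}$ share a value $g_t\in[-3,3]$. For $t\le T$ the accumulator is at most $3\sqrt T$, so
$$
y_{t+1}=\operatorname{clip}(y_t-h_tg_t)\quad\text{for some }h_t\ge1/\kappa .
$$
Put $p_t=\varphi'(y_t)$. According to whether clipping occurs,
$$
\text{either}\quad p_{t+1}=-\operatorname{sign}(g_t)\in\{-1,1\},\qquad\text{or}\quad |g_t|\le\kappa|p_{t+1}-p_t| .\tag{8}
$$

For L-SVRG, or if $n=1$, the components being identical gives $g_t=p_t$. Then $y_t$ alternates between $0$ and $1$. For SAGA with $n\ge2$, Lemma 4 applies. In every case, both averages of $y_t$ have expectation at least $\beta$.

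By Jensen's inequality, the expected error is at least $kr\beta^2/8$. The smoothness is $1/(\theta r)$ and the initial gap is at most $kr$. Hence (7) gives $R_T(\eta)\gtrsim\min\{Lkr^2,\Delta\}$. The claim follows from $k\ge\alpha^2/2$ and $\Delta\le16L$. ∎

### Proof of Proposition 3

*Parameters.* Set
$$
J=\lfloor d/3\rfloor-1\ge d/8,\qquad \tau=\lfloor T/(2J)\rfloor,\qquad t_j=T/2+(j-1)\tau\quad(1\le j\le J),
$$
$$
B=\frac{\eta\sqrt\tau}{12},\qquad \zeta=480^{-2},\qquad \nu=\frac{\zeta}{16J},\qquad \mu=\min\{1,\eta\},\qquad \ell=\lceil n\log(2nT)\rceil .
$$
If the constant in (4) is large enough, then
$$
\tau\ge\frac T{4J},\qquad B^2\ge16J,\qquad \frac{60\ell}{\sqrt\tau}\le\frac\nu8,\qquad \ell+1\le\frac\tau2 .\tag{9}
$$
For the clock, set
$$
B_0=2+16\eta\sqrt T,\qquad c_t=\sum_{k<t}\frac{2\eta}{B_0\sqrt k},\qquad \theta_j=\frac{c_{t_j-1}+c_{t_j}}2 .
$$
The sequence $c_t$ is strictly increasing, and $c_T\le\frac14$.

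*The instance.* Use tied pairs $(s_j,w_j)$ for $0\le j\le J$, and additional coordinates $y_1,\dots,y_J$ constrained by $y_j=\mu s_j$. Pair $0$ is the clock, and $(s_j,w_j,y_j)$ is *block $j$*. Let $X'$ be the resulting product of segments, and define
$$
X=X'\cap\Big\{\sum_{j=1}^Js_j\le2\Big\}.
$$
Two points of $X$ satisfy $\sum_{j\ge1}(s_j-s_j')^2\le\sum_{j\ge1}(s_j+s_j')\le4$. The squared diameter is thus at most $4(2+\mu^2)+2\le14$.

Start at $0$, and let every component equal
$$
f=\sum_{j=1}^Jh(s_j,w_j)+\omega\,\psi(2-2s_0+B_0w_0)+\omega^2\sum_{j=1}^J\psi\Big(\nu(s_0-\theta_j)-\frac{y_j}\mu\Big),
$$
where
$$
h(s,w)=\nu\,\psi(s/\nu-1)+\tfrac14\psi(4s-1+4Bw).
$$
The number $\omega>0$ is chosen last, sufficiently small. The function $f$ is convex and nonnegative. It vanishes at the point of $X$ with $s_0=1$ and $s_j=\nu$ for $j\ge1$.

The initial gap is $3\omega/2$. The copies of $h$ act on disjoint coordinates, so for small $\omega$ the smoothness is $O(1/\nu+B^2)=O(\eta^2T/J)$.

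On $X'$ we have
$$
\partial_sh=F(s):=\operatorname{clip}(s/\nu-1)+\operatorname{clip}(4s-1),\qquad \partial_wh=B\operatorname{clip}(4s-1).
$$
The function $F$ is $(1/\nu)$-Lipschitz, takes values in $[0,2]$, and is at least $1$ for $s\ge2\nu$.

For SAGA, let $\mathcal E$ be the event that every $\ell$ consecutive iterations up to $T$ draw all $n$ indices. Its probability is at least $1-nTe^{-\ell/n}\ge\frac12$. For L-SVRG the estimator is exact, so we take $\mathcal E$ to be the sure event, and the statements about anchors below are not needed.

We analyze the run on $X'$, where the projection acts separately on each segment. We then show that on $\mathcal E$ this run stays in $X$.

*Step 1: the clock starts each block.* As long as all iterates have $s_0\le\frac12$, the estimator for the clock pair is $\omega(-2,B_0)+O(\omega^2)$. Without the error term, the denominator in Lemma 3 would be $\omega B_0\sqrt t$. By induction,
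$$
s_0^{(t)}=c_t+O(\omega)
$$
uniformly over sample paths and $t\le T$. Here the implied constants may depend on all parameters except $\omega$.

For small $\omega$, the clock therefore first exceeds $\theta_j$ at time $t_j$. Before that time, block $j$ has zero gradient and stays at $0$. At time $t_j$, its only nonzero estimated gradient is a negative one in coordinate $y_j$. Lemma 3 gives
$$
s_j^{(t_j+1)}=\operatorname{clip}(\eta/\mu)=1 .
$$

*Step 2: estimates after the start.* Fix $j$. Call iteration $t_j+k$ *step $k$*, and write $s(k)=s_j^{(t_j+k)}$.

At step $1$, the estimator for the pair is $(u,v)=(2,B)$. At all steps, $|u|\le4$ and $|v|\le2B$. For small $\omega$, coordinate $y_j$ contributes at most $\frac14$ in absolute value to the numerator and to the denominator in Lemma 3.

At step $k$, the numerator thus has absolute value at most $5$. Since $B\ge4$, the denominator lies in $[B,3B\sqrt k]$. Each step changes $s$ by at most $5\eta/B=60/\sqrt\tau$. By (9), any $\ell$ steps change it by at most $\nu/8$.

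On $\mathcal E$ and for $k>\ell$, every anchor has its $s_j$-coordinate within $\nu/8$ of $s(k)$. Hence $|u-F(s(k))|\le\frac14$, and:

- if $s(k)\ge2\nu$, the numerator is at least $\frac12$;
- if $s(k)\ge\frac58$, then $v=B$.

*Step 3: the block returns in time.* For $\ell<k<\tau$, whenever $s(k)\ge2\nu$, step $k$ decreases $s$ by at least
$$
\frac{\eta}{6B\sqrt\tau}=\frac2\tau .
$$
There are at least $\tau/2$ such indices $k$, so $s$ falls below $2\nu$ by $k=\tau$. From then on it can increase only when it is below $2\nu$, and by less than $\nu$. It therefore stays below $3\nu$.

At any time, at most one block exceeds $3\nu$. Thus $\sum_{j\ge1}s_j\le1+3J\nu\le2$. Every selected projection onto $X'$ lies in $X$, so on $\mathcal E$ the runs on $X$ and $X'$ coincide.

*Step 4: the block returns slowly.* The first $\ell$ steps move $s$ by at most $\frac18$. Suppose $s\ge\frac58$ through step $k>\ell$. At each step $k'\in(\ell,k]$, the denominator is then at least $B\sqrt{k'-\ell}$. Hence
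$$
1-s(k+1)\le\frac18+\frac{10\eta\sqrt{k-\ell}}B=\frac18+120\sqrt{\frac{k-\ell}\tau}.
$$
This is at most $\frac38$ when $k-\ell\le\zeta\tau$. By induction, $s_j\ge\frac58$ for at least $\zeta\tau$ iterations in $(T/2,T]$.

On $\mathcal E$, both outputs therefore satisfy $s_j\ge\frac58\zeta\tau/T\ge2\nu$ for every $j\ge1$. Their error is at least $J\nu/2=\zeta/32$, so the expected error is at least $\zeta/64$. For small $\omega$, (7) gives $R_T(\eta)\gtrsim LJ/(\eta^2T)$. ∎

### Proof of Theorem 2

Take the largest of the bounds in Propositions 1 and 2. This gives (3) for $n\ge4$. For $n\le3$, the first term in (3) is dominated by the other two, because $\Delta\le LD^2$ and $D^3/\eta\le\eta^2+D^4/\eta^2$.

Next, $\gamma^2\le2\alpha^2(\eta^2+D^4/\eta^2)$. Thus (3) gives the bound in terms of $K(\eta)$ when $\alpha=1$ or $\eta\ge D$. Under (4), Proposition 3 supplies the remaining term. ∎

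### Proof of Corollary 1

Substituting $\eta^\star$ in Theorem 1 gives the upper bound. For every $\eta$, the inequality $a+b\ge a^{2/3}b^{1/3}$ gives
$$
\frac{\sqrt nLD^3}\eta+\alpha^2L\eta^2\ge(\alpha^2n)^{1/3}LD^2 .
$$
With (3), this proves the lower bound when $n\ge\alpha^4$.

It remains to obtain the term $dLD^2/T$ for the Diagonal variant. If $\eta\le D/\sqrt d$, it follows from the last term of (3). Otherwise $d^2D^2/\eta^2\le d^3$, so (4) holds, and we use $K(\eta)\ge2dLD^2$. In all cases, the assumed size of $T$ ensures that the claimed rate is at most $\Delta=LD^2$. ∎

## Appendix B. Helper lemmas

The first lemma collects estimates from [1]. Write
$$
D_i(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle .
$$

**Lemma 1.** *Let $e_t=\mathbb Ef(x^{(t)})-f(x^\star)$ and $H_t=\frac1n\sum_i\mathbb ED_i(\tilde x_i^{(t-1)})$. Then $\mathbb E_tg^{(t)}=\nabla f(x^{(t)})$, $H_1=e_1$, and*
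$$
\mathbb E\|g^{(t)}\|^2\le4L(e_t+H_t),\qquad H_{t+1}=\Big(1-\frac1n\Big)H_t+\frac{e_t}n .
$$

*Proof.* Unbiasedness follows by averaging over $i(t)$. With $i=i(t)$, put
$$
a=\nabla f_i(x^{(t)})-\nabla f_i(x^\star),\qquad b=\nabla f_i(\tilde x_i^{(t-1)})-\nabla f_i(x^\star).
$$
Since $\nabla f(x^\star)=0$, we have $g^{(t)}=a-(b-\mathbb E_tb)$. Hence $\mathbb E_t\|g^{(t)}\|^2\le2\mathbb E_t\|a\|^2+2\mathbb E_t\|b\|^2$.

Now use the standard inequality $\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2LD_i(x)$ and the identity $\frac1n\sum_iD_i=f-f(x^\star)$. The recursion holds because, with either estimator, each anchor moves to $x^{(t)}$ with conditional probability $1/n$. ∎

The next lemma is the inequality of [5], started at an arbitrary time.

**Lemma 2.** *For $1\le k\le m$,*
$$
\sum_{t=k}^m\langle g^{(t)},x^{(t)}-x^\star\rangle\le\frac{D^2}{2\eta}\Big(\sum_{t<k}\|g^{(t)}\|^2\Big)^{1/2}+\gamma\Big(\sum_{t=k}^m\|g^{(t)}\|^2\Big)^{1/2}.
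$$

*Proof.* For Norm, interpret $\operatorname{Tr}A_t$ as the scalar $A_t$. Projection does not increase the $A_t$-distance to $x^\star$, and $A_tA_t^{-1}g^{(t)}=g^{(t)}$. Therefore
$$
\langle g^{(t)},x^{(t)}-x^\star\rangle\le\frac\eta2\|g^{(t)}\|^2_{A_t^{-1}}+\frac{\|x^{(t)}-x^\star\|_{A_t}^2-\|x^{(t+1)}-x^\star\|_{A_t}^2}{2\eta}.
$$
Since $(a^2-b^2)/a\le2(a-b)$ for $a>0$ and $0\le b\le a$, we have $\|g^{(t)}\|^2_{A_t^{-1}}\le2\operatorname{Tr}(A_t-A_{t-1})$. Also
$$
\|x^{(t)}-x^\star\|^2_{A_t-A_{t-1}}\le D^2\operatorname{Tr}(A_t-A_{t-1}).
$$
Summing over $t$ bounds the left side of the lemma by
$$
\frac{\|x^{(k)}-x^\star\|^2_{A_{k-1}}}{2\eta}+\Big(\eta+\frac{D^2}{2\eta}\Big)\operatorname{Tr}(A_m-A_{k-1}).
$$
Every entry of $A_{k-1}$ is at most $(\sum_{t<k}\|g^{(t)}\|^2)^{1/2}$. By subadditivity of the square root and Cauchy–Schwarz, the trace is at most $\alpha(\sum_{t=k}^m\|g^{(t)}\|^2)^{1/2}$. ∎

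**Lemma 3.** *Suppose the domain is a Cartesian product with one factor $\{(a,a',y)=(s,s,\mu s):s\in[0,1]\}$. A tied pair alone corresponds to $\mu=0$. Let $\mathcal A_t=A_{t,a}+A_{t,a'}$, where $A_{t,a}$ is the weight of coordinate $a$ in $A_t$. Whenever the denominator is positive,*
$$
s^{(t+1)}=\operatorname{clip}\Big(s^{(t)}-\eta\,\frac{u_t+\mu g_y^{(t)}}{\mathcal A_t+\mu^2A_{t,y}}\Big).
$$
*For both variants, $\mathcal A_t^2\ge\sum_{k\le t}v_k^2$. For the Diagonal variant, also $\mathcal A_t^2\le\sum_{k\le t}(u_k^2+v_k^2)$.*

*Proof.* The update minimizes $\eta\langle g^{(t)},x-x^{(t)}\rangle+\frac12\|x-x^{(t)}\|_{A_t}^2$, which separates over the factors. On the given factor this is a quadratic in $s$, whose constrained minimizer is the displayed value.

For Diagonal, the lower bound on $\mathcal A_t$ is Minkowski's inequality. The Norm weight dominates each coordinate's accumulated norm, so the bound holds there too. The upper bound follows from Cauchy–Schwarz and $u_k^2+v_k^2=2\big((g_a^{(k)})^2+(g_{a'}^{(k)})^2\big)$. ∎

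The last lemma shows that SAGA keeps oscillating.

**Lemma 4.** *There are absolute constants $\kappa,\beta\in(0,\frac12)$ and $C$ with the following property. Let $n\ge2$ and $T\ge Cn\log(2n)$. Let $p_t\in[-1,1]$ be determined by the draws before iteration $t$, with $p_1=q_{1,1}=\dots=q_{1,n}=-1$. Suppose that*
$$
g_t=p_t-q_{t,i(t)}+\frac1n\sum_jq_{t,j},
$$
*that the table $q_{t+1}$ is obtained from $q_t$ by replacing entry $i(t)$ with $p_t$, and that (8) holds for $t\le T$. Then*
$$
\sum_{t=T/2+1}^T\mathbb P(p_t=1)\ge\beta T .
$$

*Proof.* Set $\lambda=1/128$ and $\kappa=e^{-128}/14$. We use two consequences of (8):
$$
|g_t|>2\kappa\ \Rightarrow\ p_{t+1}=-\operatorname{sign}(g_t),\qquad
|p_{t+1}|<1\ \Rightarrow\ |g_t|\le\kappa(|p_t|+|p_{t+1}|).\tag{10}
$$

Consider the multiset $\{p_t,q_{t,1},\dots,q_{t,n}\}$. One iteration removes $q_{t,i(t)}$ and inserts $p_{t+1}$. Let $N_t$ be the number of its members with modulus $1$, and let $W_t$ be its largest modulus. Define the potential
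$$
\Psi_t=\log(1+N_t)+\lambda\log W_t .
$$
Write $\Psi_{t+1}-\Psi_t=\mathrm{up}_t-\mathrm{down}_t$, where $\mathrm{up}_t$ sums the positive parts of the increments of the two terms, and $\mathrm{down}_t$ sums their negative parts.

Put $M_t=\frac1n\sum_j|q_{t,j}|$. Call $t$ *quiet* if $|p_t|\le\frac18$ and $M_t\le\frac18$. We show that quiet times raise the potential, so they cannot fill almost all of the run.

*Step 1: losses.* The count $N_t$ can decrease only if the drawn entry has modulus $1$ and $|p_{t+1}|<1$. At a quiet time, such a draw gives $|g_t|\ge\frac34$, so (10) rules this out. At other times it has probability at most $N_t/n$, and it lowers $\log(1+N_t)$ by at most $1/N_t$.

The maximum $W_t$ can decrease only if the drawn entry is the unique member of largest modulus. This has probability at most $1/n$. If it does decrease, then $|p_{t+1}|<1$, and (10) gives $|g_t|\le W_{t+1}$. With $i=i(t)$, the identity
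$$
\Big(1-\frac1n\Big)q_{t,i}=p_t-g_t+\frac1n\sum_{j\ne i}q_{t,j}
$$
then gives $W_t\le6W_{t+1}$. In particular, $W_t$ never vanishes. The expected decrease of $\lambda\log W_t$ is at most $2\lambda/n$ per iteration. Altogether,
$$
\mathbb E_t\,\mathrm{down}_t\le\frac{\mathbf 1\{t\text{ not quiet}\}+2\lambda}n .\tag{11}
$$

*Step 2: gains.* We claim that at every quiet time $t<T$,
$$
\mathbb E_t[\mathrm{up}_t+\mathrm{up}_{t+1}]\ge\frac1{4n}.\tag{12}
$$

Suppose first that $N_t\ge1$. With probability $N_t/n$, an entry of modulus $1$ is drawn. Then $|p_{t+1}|=1$, $N_{t+1}=N_t$ and $M_{t+1}\le\frac18$. By Markov's inequality, the next drawn entry has modulus at most $\frac12$ with probability at least $\frac34$. In that case $|g_{t+1}|\ge\frac38$, so $N_{t+2}=N_t+1$. The expected gain is at least
$$
\frac{N_t}n\cdot\frac34\cdot\frac1{N_t+2}\ge\frac1{4n}.
$$

Suppose now that $N_t=0$. We first show that
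$$
\mathbb P_t\big(\max\{|g_t|,|g_{t+1}|\}\ge W_t/7\big)\ge1/n .\tag{13}
$$
This is clear if one of the $n$ possible values of $g_t$ has modulus at least $W_t/7$. Otherwise their mean satisfies $|p_t|<W_t/7$, and any two table entries differ by less than $2W_t/7$. Every table entry then has modulus greater than $5W_t/7$. Since $n\ge2$, the next table contains both $p_t$ and an old entry, and these differ by more than $4W_t/7$. So one of the possible values of $g_{t+1}$ has modulus greater than $W_t/7$. This proves (13).

On the event in (13), there are two cases. If $N$ becomes positive within the two iterations, the gain is at least $\log2$. If it does not, (10) gives $\max\{W_{t+1},W_{t+2}\}\ge W_t/(14\kappa)$, and the gain is at least $\lambda\log\frac1{14\kappa}=1$. This proves (12).

*Step 3: counting quiet times.* Let $I=\{T/2+1,\dots,T\}$, and let $b$ be the expected number of times in $I$ that are not quiet. We have $\Psi_{T+1}\le\log(n+2)$. Since $W_1=1$, Step 1 gives $\mathbb E\Psi_{T/2+1}\ge-\lambda T/n$. Telescoping and (11) yield
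$$
\sum_{t\in I}\mathbb E\,\mathrm{up}_t\le\frac{b+2\lambda T}n+\log(n+2).
$$
Combining this with (12),
$$
T/2-1-b\le8b+16\lambda T+8n\log(n+2).
$$
For $C$ large enough, $b\ge T/36$.

*Step 4: visits to $p=1$.* By Markov's inequality, $b\le8\sum_{t\in I}\mathbb E(|p_t|+M_t)$. The recursion $\mathbb EM_{t+1}=(1-\frac1n)\mathbb EM_t+\frac1n\mathbb E|p_t|$ gives
$$
\sum_{t\in I}\mathbb EM_t\le n+\sum_{t\in I}\mathbb E|p_t| .
$$
Hence $\sum_{t\in I}\mathbb E|p_t|\ge T/576-n/2\ge T/600$, for $C$ large enough.

Finally, $\mathbb E_tg_t=p_t$ and $|g_t|\le3$. By (10), the event $|p_{t+1}|=1$ has conditional probability at least $(|p_t|-2\kappa)/3$. Similarly, if $p_{t+1}=-1$, then $p_{t+2}=1$ with probability at least $(1-2\kappa)/3\ge\frac14$. Therefore
$$
\mathbb P(p_{t+1}=1)+\mathbb P(p_{t+2}=1)\ge\frac{\mathbb E|p_t|-2\kappa}{12}.
$$
Summing over $t\in I$ with $t\le T-2$ gives
$$
2\sum_{t\in I}\mathbb P(p_t=1)\ge\frac{T/600-2-\kappa T}{12}.
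$$
For $C$ large enough, the lemma holds with $\beta=1/20000$. ∎
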